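# Unstable Cycles: A Superlinear Energy Lower Bound for Consensus Optimization With Deterministic Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—On a fixed Hamiltonian cycle, walk proximal gradient solves consensus optimization with energy linear in the number $n$ of agents. We determine how long a cycle must last for linear energy to be possible. The network is a Hamiltonian cycle that is known to all agents and that an adversary may rewire every $T$ rounds. We consider deterministic first-order algorithms whose routing adapts to the topology but does not depend on the local functions. Messages may have any size. For large $n/T$, sufficiently high dimension, local condition number $\kappa\ge2$, and relative accuracy $\epsilon\le1/2$, such algorithms need $\Omega\big(n\sqrt{\ln(n/T)/\ln\ln(n/T)}\cdot\sqrt\kappa\ln(1/\epsilon)\big)$ transmissions. The same superlinear dependence on $n$ holds for averaging $n$ bits to within error $0.4$. A simple algorithm uses $O\big(n(1+\ln\lceil n/T\rceil)\sqrt\kappa\ln(1/\epsilon)\big)$ transmissions. The two bounds do not match, but they show that, within this class, dimension-free linear energy is attainable if and only if $T=\Omega(n)$.**

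***Index Terms*—Consensus optimization, deterministic routing, dynamic network, energy consumption, Hamiltonian cycle, lower bound.**

## I. Introduction

Let $n$ agents cooperate to solve

$$\underset{x\in\mathbb R^p}{\text{minimize}}\ \ F(x):=\frac1n\sum_{j=1}^n f_j(x)\tag{1}$$

where only agent $j$ has access to $f_j$. Every $f_j$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa:=L/\mu$ and denote the solution by $x^*$.

### A. Motivation and Background

Mao, Gu, and Yin [1] evaluate algorithms for (1) by their energy, charging $E_1$ for a gradient evaluation and $E_2$ for a transmission over one edge. Their walk proximal gradient (WPG) method circulates a token along a Hamiltonian cycle. It reaches accuracy $\epsilon$ with energy $O(n\kappa^2\ln(1/\epsilon))$, and it computes an average in one lap. Its advantage over the competing bounds in [1] is the linear dependence on $n$, obtained with deterministic routing.

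In [1, Sec. VII-B], WPG is extended to dynamic networks that retain one stable Hamiltonian cycle. We ask how far this condition can be relaxed. Suppose that the network is always a Hamiltonian cycle, but that the cycle may change every $T$ rounds. A single token can then be kept away from an agent forever. However, one vector can still be delivered to everyone with $n-1$ transmissions. One might therefore expect a better design, with many tokens, longer messages, or inexact sums, to retain linear energy. We show that no deterministically routed design does so, unless each cycle lasts for a constant fraction of a lap.

### B. Contributions

Put $g(s):=\sqrt{\ln s/\ln\ln s}$. The following results hold when $n/T$ exceeds an absolute constant.

1) We construct a rewiring strategy that keeps $90\%$ of the agents in small, mutually uninformed groups until $\Omega(n\,g(n/T))$ transmissions have been made (Theorem 1). It works however the transmissions are chosen.

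2) For $\kappa\ge2$, $\epsilon\le1/2$, and sufficiently large $p$, every deterministic first-order algorithm whose routing is independent of the functions needs
$$\Omega\big(n\,g(n/T)\sqrt\kappa\ln(1/\epsilon)\big)$$
transmissions (Theorem 2). The extra factor is thus paid for every digit of accuracy and for every such $\kappa$.

3) With the same kind of routing, estimating the average of $n$ bits to within $0.4$ takes $\Omega(n\,g(n/T))$ transmissions (Corollary 2).

An elementary upper bound, with $1+\ln\lceil n/T\rceil$ in place of $g(n/T)$, shows that $T=\Omega(n)$ is exactly the condition for dimension-free linear energy in this class (Corollary 1). We do not close the gap between the two factors.

### C. Organization

Sections II and III cover earlier work and the model. The rewiring strategy is described in Section IV and analyzed in Section V. Section VI derives the energy bounds, Section VII discusses consequences and limitations, and Section VIII concludes.

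## II. Related Work

On a *fixed* network, the WPG update coincides with the cyclic method of [2], whose analysis reduces $\kappa^2$ to $\kappa$. Deterministic methods need $\Omega(n\sqrt\kappa\ln(1/\epsilon))$ gradient evaluations [3], and the diameter bound of [4] has the same order on a cycle.

On *time-varying* networks, Kovalev *et al.* [5] showed that the optimal number of communication rounds is $\Theta(\chi\sqrt\kappa\ln(1/\epsilon))$, where $\chi$ is the condition number of the network. Slowly varying networks are treated in [6] and [7]. The hard instances of [4]–[6] divide a chain of quadratic terms between two fixed sets of agents. One flood of $n-1$ transmissions advances such a chain by a step, so these instances cannot give a superlinear cost per step.

In *distributed computing*, adversarial connected networks were studied in [8], and the $T$-stable variant in [9]. Ahmadi *et al.* [10] proved a nearly quadratic message bound per disseminated token. It concerns algorithms that only forward tokens and that broadcast before knowing their neighbors. The impossibility results for aggregation in [11] allow each agent to transmit its data only once. The $\Omega(n\log n)$ bound of [12] concerns address-oblivious random gossip. In our model the topology is known, messages are arbitrary, and the algorithm may ignore many agents. We know of no published superlinear bound for (1), or for constant-accuracy averaging, in this model.

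Several of our tools are borrowed. Section VI-A uses Nesterov's quadratic chain [13], split among agents as in [14]. Giving each term to an adversarially chosen constant fraction of the agents is an idea of Woodworth and Srebro [3]. Logarithmic potentials on trees are standard in amortized analysis [15], and moving items up a tree in bundles recalls the soft heap [16]. The new ingredients are the rewiring strategy and its descent lemma.

## III. Preliminaries

*Definition 1 ($T$-Stable Cycle):* Time is divided into *epochs* of $T$ rounds. A $T$-stable cycle specifies, for each epoch, a cycle through all $n$ agents, which is the communication graph of that epoch.

In a round, each agent first evaluates its own function and gradient at any finite number of points, which we call *queries*. It may then transmit to either or both of its neighbors. Messages, memory, and other local computation are unrestricted, and waiting is free.

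*Definition 2 (Deterministically Routed Algorithm):* A deterministic algorithm is *deterministically routed* if the following depend only on $(n,T,p,L,\mu,\epsilon)$, the round number, and the past and current cycles:

- who transmits to whom in each round;
- when the algorithm stops;
- which agent returns the output $\hat x$.

It must stop on every $T$-stable cycle. It is *$\epsilon$-accurate* if $\|\hat x-x^*\|\le\epsilon\|x^*\|$ for every instance of (1) and every $T$-stable cycle.

WPG and deterministic gradient-based gossip methods, run for a prescribed number of rounds, are deterministically routed.

Agent $i$ *reaches* agent $j$ during a time interval if $i=j$, or if a chain of transmissions in strictly increasing rounds of that interval leads from $i$ to $j$. Consider two runs of a deterministically routed algorithm on the same cycles that coincide before the interval. If the instances differ only at agents that do not reach $j$ during the interval, then $j$ behaves identically in both runs throughout it. This follows by induction on the rounds.

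We also use Gibbs' inequality. If $a_u\ge0$, $A=\sum_ua_u$, $\pi_u>0$, and $\sum_u\pi_u\le1$, then

$$\sum_u a_u\log\frac A{a_u}\le\sum_u a_u\log\frac1{\pi_u}\tag{2}$$

where terms with $a_u=0$ are zero.

## IV. The Rewiring Strategy

Let $N:=\lfloor n/(2T)\rfloor$, and let $d$ be the largest integer with $d(16d^8)^{d^2}\le N$. We assume $n/T\ge s_0$, where $s_0$ is an absolute constant large enough that $d\ge500$. Then $d=\Theta(g(n/T))$. Set

$$k:=d^2,\qquad D:=16k^4,\qquad W:=nd/1000.\tag{3}$$

Thus $dD^k\le N$. In Sections IV and V, $\log$ has base $D$, so $\log(4k^2)=1/2$.

### A. Layout of the Cycle

Form $N$ disjoint paths of $2T$ agents each, called *segments*. Fewer than $2T$ agents are left over.

The adversary keeps its records on a complete $D$-ary tree of height $k$, whose vertices we call *nodes*. Let $h(u)$ be the height of node $u$, with leaves at height $0$, and let $\mathcal S_u$ be the subtree rooted at $u$. Every nonroot node has two segments as its *guards*. The number of guards is

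$$G\le4D^k\le4N/d.$$

The other $N':=N-G\ge D^k$ segments are *spares*, and each spare is located at a node.

The cycle is defined recursively.

- The *arc* of $u$ consists of the spares at $u$, followed by the spans of the children of $u$.
- The *span* of a nonroot node consists of one of its guards, its arc, and its other guard.
- The cycle is the arc of the root, closed up through the leftover agents.

The agents of a guard have *depths* $1,\dots,2T$, counted from the end that faces the enclosed arc. This numbering is kept while the segment remains that guard.

Initially, the spares are distributed over the leaves as evenly as possible. Each initial spare originates one *rumor*. An agent *knows* this rumor once some agent of that segment has reached it. The adversary locates each rumor at a node, initially the leaf of its segment. Rumors are only a bookkeeping device and place no restriction on messages.

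Let $a_u$ and $w_u$ be the numbers of spares and rumors at $u$. For a set $\mathcal U$ of nodes, $a(\mathcal U)$ and $w(\mathcal U)$ denote the corresponding sums.

### B. Replacing and Lifting

A guard of $c$ is *breached* if one of its agents of depth at least $T$ knows a rumor located at $c$. Let $v$ be the parent of $c$. The adversary has two operations.

1) *Replacement.* A breached guard of $c$ becomes a spare at $c$, and a spare at $v$ takes its place.

2) *Lift.* Choose a connected set $\mathcal Q\subseteq\mathcal S_c$ containing $c$. All spares and rumors in $\mathcal Q$ move to $v$. Guards do not move.

The records are *balanced* if $a_v>a_c$ whenever $w_c\ge1$ and $v$ is the parent of $c$. In particular, the spare needed for a replacement then exists. To *rebalance* is to perform lifts that decrease the function $\xi$ in (4) until the records are balanced. Lemma 2 will show that this is always possible.

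**Algorithm 1** Rewiring

```
Initialization: place guards, spares, and rumors as in Section IV-A;
                rebalance;
Repeat for each epoch
    present the current cycle for T rounds and observe the transmissions;
    while some guard is breached do:
        replace it;
        rebalance;
End
```

*Lemma 1:* The following statements hold throughout Algorithm 1.

a) A rumor at a nonroot node $u$ is known only within the span of $u$.

b) $w(\mathcal S_u)\le a(\mathcal S_u)$ for every node $u$.

c) At most $G$ replacements follow any one epoch.

d) The total number of replacements is at most $1/T$ times the number of transmissions made so far.

*Proof:* Statements a) and b) hold initially. An epoch starts with no breached guard, and information travels at most $T$ hops during it. A rumor at $u$ therefore reaches depth at most $2T-1$ in the guards of $u$, so the epoch preserves a).

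A replacement removes no segment from any span. The new guard comes from outside the span of $c$, so it knows no rumor located in $\mathcal S_c$. A lift shrinks only the spans of nodes in $\mathcal Q$, and these nodes are left without rumors. The lifted rumors were known only within the span of $c$, whose segments remain in the arc of $v$. Hence both operations preserve a), and neither creates a breach. This also proves c).

A replacement decreases no $a(\mathcal S_u)$. A lift changes the totals of $\mathcal S_u$ only for $u\in\mathcal Q$, and such a subtree afterward consists of emptied nodes and untouched subtrees. This proves b).

For d), consider a rumor that breaches a guard of $c$. Rumors only move upward, so it has always been located in $\mathcal S_c$. The guard did not know it when installed, and by a) it could enter the guard only at depth $1$. Thus the agents of depths $1,\dots,T$ each received a transmission during this guard's term. No transmission is counted for two replacements. ■

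## V. Lyapunov Analysis

We must show that few rumors rise to the root. The difficulty is that transmissions can drain the spares from a node while its rumors stay behind. Lifting that node alone would then raise many rumors and supply few spares. Our Lyapunov function therefore records how far rumors are from spares.

An *assignment* maps some of the rumors to spares. Each spare has two slots, and a rumor at $u$ may occupy a slot of any spare in $\mathcal S_u$. The *route* of an assigned rumor is the tree path from the rumor down to its spare. The cost of an assignment is the total number of edges on all routes, counted with multiplicity, plus $d$ for each unassigned rumor. Let $\Lambda$ be the minimum cost, and define

$$\Phi:=\sum_u w_uh(u),\qquad\Psi:=\sum_u a_u\big(\log a_u-h(u)\big),\qquad\xi:=\Phi+12d\,(\Lambda+\Psi).\tag{4}$$

A decrease of $\Psi$ will pay for lifting rumors that have spares nearby. A decrease of $\Lambda$ will pay for fetching distant spares.

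*Lemma 2 (Descent Lemma):* Let $v$ be the parent of $c$. If $w_c\ge1$ and $a_v\le a_c$, then some lift from $\mathcal S_c$ to $v$ strictly decreases $\xi$.

*Proof:* Among the assignments of minimum cost, fix one that maximizes the sum of squared route lengths. It has two properties.

- (P1) Every route has length at most $d$.
- (P2) Suppose that a route starts strictly above $u$, contains $u$, and ends at $u^*$. Then every rumor at $u$ is assigned, and its spare has height at least $h(u^*)$.

If (P1) failed, unassigning the rumor would lower the cost. For (P2), let the route start at height $h_0>h(u)$. An unassigned rumor at $u$ could take over the slot at $u^*$, which would lower the cost. If a rumor at $u$ had its spare at height $h'<h(u^*)$, the two rumors could exchange slots. This would keep the cost and raise the sum of squares by $2(h_0-h(u))(h(u^*)-h')>0$.

*Step 1 (a path).* We construct a downward path $c_1=c,c_2,\dots$. Let $z_i$ be the number of unassigned rumors at $c_1,\dots,c_i$, with $z_0:=0$. If $z_1=0$, stop. Otherwise, as long as $c_i$ has a child whose subtree contains more than $z_i$ spares, let $c_{i+1}$ be such a child. Denote the resulting path by $\mathcal P=\{c_1,\dots,c_j\}$, and put $z:=z_j$.

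For $u\in\mathcal S_c$, let $r(u)$ be the largest $i$ with $u\in\mathcal S_{c_i}$, and let $\delta(u)$ be the distance from $u$ to $c_{r(u)}$. Then

$$h(v)-h(u)=r(u)+\delta(u),\qquad1\le r(u)\le k,\qquad0\le\delta(u)<k.$$

*Step 2 (its closure).* Starting from $\mathcal P$, repeatedly add the route of any assigned rumor located in the current set. Call the final set $\mathcal C$. It is connected and contains $c$.

We claim that each $u\in\mathcal C\setminus\mathcal P$ lies on a route that starts strictly above $u$ and ends at a node $u^*$ with $\delta(u^*)\le d$. Use induction on the order of addition. For routes starting on $\mathcal P$, the claim follows from (P1). Now take a route starting at a node $u\in\mathcal C\setminus\mathcal P$ for which the claim holds. By (P2), it ends no lower than $u^*$. Both endpoints lie in $\mathcal S_u$, which is disjoint from $\mathcal P$, so the new endpoint also has $\delta\le d$.

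Consequently, $\delta\le d$ on $\mathcal C$. By (P2), the only unassigned rumors in $\mathcal C$ are the $z$ unassigned rumors on $\mathcal P$.

*Step 3 (effect of a lift).* Let $\mathcal C\subseteq\mathcal Q\subseteq\mathcal S_c$, where $\mathcal Q$ is connected and contains the spare of every assigned rumor located in it. Put

$$A:=a(\mathcal Q),\qquad\Gamma:=\sum_{u\in\mathcal Q}a_ur(u)\ge A.$$

Let $\Delta$ denote the change caused by lifting $\mathcal Q$.

Assigned rumors in $\mathcal Q$ arrive at $v$ together with their spares. Any other rumor whose spare is in $\mathcal Q$ is located at $v$ or above. The assignment therefore stays admissible and no route lengthens, so $\Delta\Lambda\le0$.

An assigned rumor in $\mathcal C$ rises no farther than its spare, which is also in $\mathcal C$. These rumors contribute to $\Delta\Phi$ at most

$$2\sum_{u\in\mathcal C}a_u\big(r(u)+d\big)\le(2d+2)\Gamma.\tag{5}$$

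Next,

$$\begin{aligned}\Delta\Psi={}&\big[(a_v+A)\log(a_v+A)-a_v\log a_v-A\log A\big]\\&+\sum_{u\in\mathcal Q}a_u\log\frac A{a_u}-\sum_{u\in\mathcal Q}a_u\big(r(u)+\delta(u)\big).\end{aligned}$$

Since $a_v\le a_c\le A$, the bracket is at most $(a_v+A)\log2\le A\log4$. There are at most $k^2$ pairs $(r,\delta)$, and at most $D^\delta$ nodes have a given pair. We may thus apply (2) with $\pi_u=k^{-2}D^{-\delta(u)}$, which gives

$$\Delta\Psi\le A\log(4k^2)-\Gamma=A/2-\Gamma\le-\Gamma/2.\tag{6}$$

Let $Z$ be the total rise of the rumors not counted in (5). Combining (5) and (6),

$$\Delta\xi\le(2-4d)\Gamma+Z+12d\,\Delta\Lambda.\tag{7}$$

*Step 4 (choice of the lift).* If $z=0$, take $\mathcal Q=\mathcal C$. Then $Z=0$, and $\Gamma>0$ because $c$ holds an assigned rumor. Hence $\Delta\xi<0$.

Now let $z>0$. Then $z_1>0$, so by (P2) no rumor located above $c$ is assigned to a spare in $\mathcal S_c$. The construction of $\mathcal P$ gives $a(\mathcal S_{c_j})\ge z_{j-1}$, and Lemma 1b) gives $a(\mathcal S_{c_j})\ge w_{c_j}\ge z-z_{j-1}$. Thus $a(\mathcal S_{c_j})\ge z/2$.

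The subtree of each child of $c_j$ has at most $z$ spares. Collect these subtrees one at a time, until they hold at least $z$ spares or none is left. Let $\mathcal B$ be their union, and let $\mathcal B^+:=\mathcal B\cup\{c_j\}$. Then

$$w(\mathcal B)\le a(\mathcal B)\le2z,\qquad a(\mathcal B^+)\ge z/2.\tag{8}$$

Let $y$ be the number of rumors on $\mathcal P$ that are assigned to spares in $\mathcal B^+$.

If $y\ge z/4$, take $\mathcal Q=\mathcal C$. These $y$ rumors use at least $z/8$ spares, all of which lie in $\mathcal C$ and have $r=j$. Hence $\Gamma\ge jz/8>0$ and $Z\le jz\le8\Gamma$. By (7), $\Delta\xi\le(10-4d)\Gamma<0$.

If $y<z/4$, take $\mathcal Q=\mathcal C\cup\mathcal B$. Step 3 applies because $\mathcal B$ consists of whole subtrees. Only rumors in $\mathcal B$ or on $\mathcal P$ occupy slots in $\mathcal B^+$. By (8), the number of free slots there is at least

$$2a(\mathcal B^+)-w(\mathcal B)-y\ge a(\mathcal B^+)-y>z/4.$$

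After the lift, these slots and the $z$ unassigned rumors from $\mathcal P$ are all at $v$. Assigning as many of these rumors as possible gives $\Delta\Lambda\le-dz/4$, so $12d\,\Delta\Lambda\le-3kz$. Also $Z\le k(z+w(\mathcal B))\le3kz$, and $\Gamma\ge a(\mathcal B^+)>0$. By (7), $\Delta\xi<0$. ■

There are finitely many possible records, so Lemma 2 implies that rebalancing terminates. Algorithm 1 is therefore well defined.

*Lemma 3:* After $R$ replacements, at most $(36R+6N)/d$ rumors are at the root.

*Proof:* A replacement transfers one unit from $a_v$ to $a_c$ and leaves $\Phi$ unchanged. Give the new spare at $c$ the assignments of the spare removed from $v$. This lengthens at most two routes by one edge each, so $\Lambda$ grows by at most $2$. The records were balanced, so $a_v\ge a_c+1$, and convexity shows that $\sum_ua_u\log a_u$ does not grow. Hence $\Psi$ grows by at most $1$, and $\xi$ by at most $36d$.

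Initially $\Phi=\Lambda=0$, and each leaf has at most $2N'/D^k$ spares. The initial value of $\Psi$ therefore satisfies

$$\Psi_0\le N'(\log N'-k+\log2).$$

At any time, (2) with $\pi_u=D^{h(u)-k}/(k+1)$ gives

$$\Psi\ge N'\big(\log N'-k-\log(k+1)\big).$$

Thus $\Psi_0-\Psi\le N\log(2k+2)\le N/2$. Since the lifts decrease $\xi$ and $\Lambda\ge0$,

$$\Phi\le36dR+12d(\Psi_0-\Psi)\le36dR+6dN.$$

Each rumor at the root contributes $k=d^2$ to $\Phi$. ■

*Theorem 1:* Let $n/T\ge s_0$, and run Algorithm 1 against arbitrary transmissions. Consider the end of any epoch such that fewer than $W=\Theta(n\,g(n/T))$ transmissions were made before that epoch began. Then there are disjoint groups of agents with the following properties.

1) Each group has at most $n/100$ agents.
2) Together, the groups contain at least $0.9n$ agents.
3) No agent has been reached from two different groups.

*Proof:* For each child $c$ of the root, form a group from the segments whose own rumors are located in $\mathcal S_c$. By Lemma 1a), this group has reached only agents in the span of $c$. These spans are disjoint, which proves 3). All rumors in $\mathcal S_c$ originated there, so the group has at most $2T\cdot2N'/D\le2n/D\le n/100$ agents.

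An agent outside the groups is left over, belongs to an initial guard, or belongs to a segment whose rumor is at the root. Lemma 1c) and d) give $R\le W/T+G$. By Lemma 3, the number of such agents is at most

$$2T\left(1+G+\frac{36(W/T+G)+6N}{d}\right)\le n\left(0.072+\frac{11}d+\frac{144}{d^2}\right)<0.1n.$$

This proves 2). ■

## VI. Energy Consumption Analysis

### A. Lower Bound

Every $f_j$ is $L$-smooth, so a term held by few agents has little effect on $F$. It is therefore essential that Theorem 1 separates constant fractions of the agents.

*Theorem 2:* Let $n/T\ge s_0$, $\kappa\ge2$, and $0<\epsilon\le1/2$. Put $M:=2\lceil\sqrt\kappa\ln(1/\epsilon)\rceil$. Consider an $\epsilon$-accurate deterministically routed algorithm that makes at most $K$ queries in every run. If $p>K+M$, then on some $T$-stable cycle it makes at least

$$\frac W{28}\sqrt\kappa\ln\frac1\epsilon=\Omega\left(n\sqrt{\frac{\ln(n/T)}{\ln\ln(n/T)}}\cdot\sqrt\kappa\ln\frac1\epsilon\right)\tag{9}$$

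transmissions.

*Proof:* *Step 1 (the network).* The routing does not depend on the functions, so we can construct the network first. Run Algorithm 1 until the end of the first epoch by which $W$ transmissions have occurred or the algorithm has stopped. Call this interval a *window*. Then restart Algorithm 1 with fresh rumors, and repeat.

Suppose that the algorithm stops in window $J$, and regard later windows as empty. It has made at least $(J-1)W$ transmissions. Theorem 1 provides groups for each window. For an empty window, we take singletons as the groups.

We have $J\ge2$. Otherwise, some agent $i$ never reaches the output agent. If every function is $\frac\mu2\|x\|^2$, the output must be $0$. Translating $f_i$ leaves this output unchanged but makes $x^*\ne0$, contradicting accuracy.

*Step 2 (sets of agents).* Divide the groups of window $t$ into two unions $X_t$ and $Y_t$, each with at least $0.44n$ agents. Neither union reaches the other during that window.

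Let $U_1$ contain all agents. Given $|U_t|\ge0.44n$, one of the two unions, say $X_t$, contains at least $0.17n$ agents of $U_t$. Choose $H_t\subseteq U_t\cap X_t$ with $|H_t|=\lceil n/6\rceil$, and set $U_{t+1}:=Y_t$. Then

$$\text{no agent of }H_t\text{ reaches }H_{t+1}\text{ during window }t.\tag{10}$$

*Step 3 (the functions).* Put $\rho:=\lceil n/6\rceil(\kappa-1)/(4n)\ge\kappa/48$, and define $q\in(0,1)$ by $q+1/q=2+1/\rho$. For orthonormal vectors $b_1,\dots,b_M$, let

$$\begin{aligned}\ell_1(x)&:=(\langle b_1,x\rangle-1)^2\\ \ell_t(x)&:=\langle b_t-b_{t-1},x\rangle^2,\qquad1<t<M\\ \ell_M(x)&:=\langle b_M-b_{M-1},x\rangle^2+(1-q)\langle b_M,x\rangle^2.\end{aligned}$$

For $0\le t\le M$, the instance $I_t$ has local functions

$$f_j(x)=\frac\mu2\|x\|^2+\frac{L-\mu}8\sum_{i\le t:\ j\in H_i}\ell_i(x).\tag{11}$$

The Hessian of any sum of distinct terms $\ell_i$ lies between $0$ and $8\mathbf I$. Hence every $I_t$ is an instance of (1).

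Choose the vectors successively. Take $b_t$ orthogonal to $b_1,\dots,b_{t-1}$, to all queries of the run on $I_{t-1}$, and to the output of that run. These are at most $K+M<p$ linear constraints.

We claim that the runs on $I_t$ and $I_{t-1}$ coincide through window $t-1$. This is vacuous for $t=1$. Suppose that it holds for some $t<M$. The two instances differ only on $H_t$. By (10), the agents of $H_{t+1}$ make the same queries in both runs through window $t$. These queries are therefore orthogonal to both $b_t$ and $b_{t+1}$, so $\ell_{t+1}$ and its gradient vanish at them. Adding $\ell_{t+1}$ changes no oracle answer through window $t$, which proves the claim for $t+1$.

*Step 4 (the error).* We show that $J\ge\sqrt\kappa\ln(1/\epsilon)/14$. This is immediate if $J>M/2$, so assume $J\le M/2$. By the claim, the runs on $I_J,\dots,I_M$ have the same output $\hat x$. It is orthogonal to $b_{J+1},\dots,b_M$.

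On $I_M$ we have $F=\frac\mu2\big(\|x\|^2+\rho\sum_t\ell_t\big)$. With $x_t:=\langle b_t,x\rangle$, the optimality conditions are

$$x_t+\rho(2x_t-x_{t-1}-x_{t+1})=0,\qquad1\le t\le M$$

where $x_0:=1$ and $x_{M+1}:=qx_M$. Their solution gives $x^*=\sum_tq^tb_t$. The terms $q^{2t}$ decrease and $M-J\ge M/2$, so

$$\epsilon^2\ge\frac{\|\hat x-x^*\|^2}{\|x^*\|^2}\ge q^{2J}\,\frac{\sum_{t=1}^{M-J}q^{2t}}{\sum_{t=1}^Mq^{2t}}\ge\frac{q^{2J}}2.$$

The inequality $q+1/q\ge2+\ln^2q$ gives $\ln(1/q)\le1/\sqrt\rho$. Therefore

$$J\ge\frac{\sqrt\rho}2\ln\frac1{2\epsilon^2}\ge\frac{\sqrt\kappa}{14}\ln\frac1\epsilon.$$

Since $J\ge2$, we have $(J-1)W\ge JW/2$, and (9) follows. ■

### B. Upper Bound

The next elementary construction limits how much Theorem 2 can be strengthened. Its harmonic-sum count is familiar from leader election [17].

*Proposition 1:* For $n\ge3$, $T\ge1$, and $0<\epsilon\le1/2$, there is an $\epsilon$-accurate deterministically routed algorithm, with one $p$-dimensional vector per transmission, whose energy is at most

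$$4\sqrt\kappa\,\lceil\log_2(1/\epsilon)\rceil\cdot\Big(nE_1+2n\big(1+\ln\lceil n/T\rceil\big)E_2\Big).\tag{12}$$

*Proof:* We first sum one vector from each agent. At the start of an epoch, cut the cycle into $m:=\lceil n/T\rceil$ paths of at most $T$ agents. Summing along these paths takes $n-m$ transmissions.

Next, maintain disjoint sets of agents, one for each partial sum, whose members store that sum. Initially these sets are singletons. In each round, a smallest set sends its sum over an edge that leaves it. A receiver that belongs to no set joins the sending set. Any other receiver adds the two sums, and the two sets are replaced by that receiver alone. Ties are broken by agent indices.

Only a smallest set grows. Hence, when $i$ sets remain, each has at most $n/i+1$ members, and a merger reduces total membership by at most $2n/i+1$. Total membership starts at $m$ and ends at $1$. There are thus $m-1$ mergers and at most $\sum_{i=2}^m2n/i\le2n\ln m$ joins.

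Finally, in each round, one agent that has the total sends it to a neighbor that does not. The whole procedure uses at most $2n(1+\ln m)$ transmissions.

All agents can now run the accelerated gradient method on $F$, starting from $0$. After $t$ gradient evaluations, this method satisfies $F(x^t)-F(x^*)\le2L\|x^0-x^*\|^2/(t+1)^2$ [18, Th. 4.4]. By strong convexity, $\lfloor4\sqrt\kappa\rfloor$ evaluations halve the distance to $x^*$. Repeating this $\lceil\log_2(1/\epsilon)\rceil$ times gives (12). ■

### C. Energy Comparisons

Table I collects the bounds, with $E_1$ and $E_2$ regarded as positive constants.

TABLE I
ENERGY WITH DETERMINISTIC ROUTING, DIVIDED BY $\ln(1/\epsilon)$

| Result | Network | Energy |
|---|---|---|
| WPG [1] | fixed cycle | $O(n\kappa^2)$ |
| Same update, analysis of [2] | fixed cycle | $O(n\kappa)$ |
| Proposition 1 | $T$-stable cycle | $O\big(n(1+\ln\lceil n/T\rceil)\sqrt\kappa\big)$ |
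| Any algorithm, under the assumptions of Theorem 2 | $T$-stable cycle | $\Omega\big(n\,g(n/T)\sqrt\kappa\big)$ |

*Corollary 1:* Fix $\kappa\ge2$, $0<\epsilon\le1/2$, and $E_1,E_2>0$, and let $T=T(n)$. There are $\epsilon$-accurate deterministically routed algorithms with energy $O(n)$, uniformly in $p$, if and only if $T=\Omega(n)$.

*Proof:* Sufficiency follows from (12). Conversely, energy $O(n)$ bounds the number of queries independently of $p$. Theorem 2 then applies for large $p$ whenever $n/T\ge s_0$. Since $g(s)\to\infty$, it forces $n/T$ to be bounded. ■

## VII. Discussion

### A. Average Consensus

On a fixed cycle, WPG finds the exact average in one lap [1, Prop. 1]. When $T=o(n)$, the energy of any constant number of laps is insufficient even for a crude estimate.

*Corollary 2:* Let $n/T\ge s_0$, and give each agent one bit. A deterministically routed algorithm that always estimates the average to within $0.4$ makes at least $W=\Omega(n\,g(n/T))$ transmissions on some $T$-stable cycle.

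*Proof:* Suppose that it stops after fewer than $W$ transmissions against Algorithm 1. By Theorem 1, at least $0.89n$ agents have not reached the output agent. Changing all their bits from $0$ to $1$ changes the average by at least $0.89$ and leaves the output unchanged. One of the two errors exceeds $0.4$. ■

For comparison, the constant answer $1/2$ has error at most $0.5$ and uses no communication.

### B. Shortest Path Routing

The second extension in [1, Sec. VII-B] relies on a protocol that finds shortest paths. Knowing the current shortest paths is not enough. If $T<\lfloor n/2\rfloor$, the adversary can place one fixed agent opposite the token at the start of every epoch, and the token never visits it. The protocol must therefore guarantee delivery. If it does so by deterministic routing, with any amount of replication, Theorem 2 applies to its transmissions.

### C. Limitations

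Theorem 1 allows arbitrary transmissions, but Theorem 2 and Corollary 2 choose the inputs after the schedule is known. They make no claim about randomized or data-dependent routing. The constants have not been optimized, and $s_0$ is far beyond practical network sizes. The lower bounds address the asymptotic comparison made in [1].

## VIII. Conclusion

For deterministically routed first-order algorithms, the dimension-free linear energy of WPG can be retained on a changing Hamiltonian cycle exactly when each cycle lasts $\Omega(n)$ rounds. Under faster changes, an adversary can keep constant fractions of the agents apart for a superlinear number of transmissions. In high dimension, it can impose this cost $\Omega(\sqrt\kappa)$ times per digit of accuracy. The resulting overhead lies between the orders $\sqrt{\ln(n/T)/\ln\ln(n/T)}$ and $\ln(n/T)$, and its exact order remains open.
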